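# A Short Proof that Choquet Integrals Determine Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two uncertainty models through their expectations is meaningful only if the expectations determine the model. The integral imprecise probability metric (IIPM) framework of Chau, Caprio and Muandet rests on a theorem of this kind: on a metric space, a capacity that is continuous from above and below is determined by the Choquet integrals of bounded continuous functions. We prove this theorem in two short steps, both based on the fact that pointwise limits commute with complements and intersections. The proof uses no regularity, capacitability or monotone class theorem, and it closes a gap in the original argument. It also expresses the total variation distance between capacities through continuous test functions. As an application, we show that the accompanying metrisation theorem for dense function classes holds in one direction only, whereas the Dudley metric gives both directions on separable spaces.

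## 1 Introduction

Probability measures are often compared through the expectations they assign to test functions. This practice relies on a uniqueness principle: Borel probabilities on a metric space coincide once they agree on all bounded continuous functions [3, Lemma 9.3.2]. The classical proof first recovers the probabilities of open sets. Additivity then carries the agreement to all Borel sets.

Imprecise probability gives up additivity in order to represent incomplete knowledge. Chau, Caprio and Muandet [1] compare such models, called *capacities*, by their Choquet integrals. The main theorem behind their framework, stated first in [1, Section 3], is that the uniqueness principle survives. The difficulty is the passage from open sets to Borel sets. The capacity of an event does not determine that of its complement, so the usual $\pi$–$\lambda$ argument is unavailable. The proof in [1, Appendix B.2] writes an arbitrary measurable set as an increasing union of open sets. Since every such union is open, that argument does not get beyond open sets.

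This work gives a short and complete proof, for every metric space and every pair of capacities. The idea is to use *all* convergent sequences of sets, and not only monotone ones. Capacities are continuous along these sequences, and the limits of sequences from an algebra again form an algebra. The only outside tools are Zorn's lemma and bounded convergence for ordinary integrals on $[0,1]$.

Section 2 fixes the definitions. Section 3 states the theorem and its consequences, Section 4 compares the proof with earlier work, and Section 5 discusses its limits. Proofs are in Appendix A. The main one, in Appendix A.1, needs only Definitions 1 and 2.

## 2 Background

**Notations.** Throughout, $(\mathcal X,d)$ is a non-empty metric space, $\Sigma_{\mathcal X}$ is its Borel $\sigma$-algebra, and $C_b(\mathcal X)$ is the space of bounded continuous real functions. An *algebra* is a family of sets that contains $\mathcal X$ and is closed under complements and finite intersections. We write $A_n\to A$ when $\mathbf 1_{A_n}\to\mathbf 1_A$ pointwise.

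### 2.1 Capacities and Choquet Integration

**Definition 1 (Capacity, as in [1]).** A capacity is a function $\nu:\Sigma_{\mathcal X}\to[0,1]$ such that

1. $\nu(\emptyset)=0$ and $\nu(\mathcal X)=1$;
2. $\nu(A)\le\nu(B)$ whenever $A\subseteq B$;
3. $\nu(A_n)\to\nu(A)$ whenever $A_n\uparrow A$ or $A_n\downarrow A$.

The set of capacities is denoted by $\mathcal V(\mathcal X)$.

**Definition 2 (Choquet integral).** For a Borel function $f:\mathcal X\to[a,b]$, put
$$\int f\,d\nu:=a+\int_a^b\nu(\{f\ge t\})\,dt.\tag{1}$$

The value does not depend on the choice of $a$ and $b$. It is monotone in $f$, and $\int(rf+c)\,d\nu=r\int f\,d\nu+c$ for $r\ge0$ and $c\in\mathbb R$. Consequently $|\int f\,d\nu-\int g\,d\nu|\le\|f-g\|_\infty$.

### 2.2 Integral Imprecise Probability Metrics

**Definition 3 (IIPM [1]).** For $\mathcal F\subseteq C_b(\mathcal X)$ and $\nu,\mu\in\mathcal V(\mathcal X)$, put
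$$\operatorname{IIPM}_{\mathcal F}(\nu,\mu):=\sup_{f\in\mathcal F}\left|\int f\,d\nu-\int f\,d\mu\right|.$$

A sequence of capacities $\nu_n$ converges *Choquet weakly* to a capacity $\nu$ if $\int f\,d\nu_n\to\int f\,d\nu$ for every $f\in C_b(\mathcal X)$.

## 3 The uniqueness theorem

The statement we prove is the following.

**Theorem 4 (stated in [1]).** *Let $(\mathcal X,d)$ be a metric space and $\nu,\mu\in\mathcal V(\mathcal X)$. Then $\nu=\mu$ if and only if $\int f\,d\nu=\int f\,d\mu$ for every $f\in C_b(\mathcal X)$.*

The proof takes limits twice. The events whose indicators are pointwise limits of continuous functions form an algebra, on which $\nu$ and $\mu$ agree. We enlarge it to a maximal algebra on which they agree. Taking limits cannot enlarge that algebra further, so it is a $\sigma$-algebra.

The $\sigma$-algebra is left implicit in [1], which adopts the setting of [3, Lemma 9.3.2]. The next remark shows how far the hypotheses can be varied.

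**Remark 5.**

- (a) Theorem 4 holds on any topological space carrying a $\sigma$-algebra that is generated by the bounded continuous measurable functions.
- (b) It can fail on a $\sigma$-algebra larger than the Borel one, even for probability measures.
- (c) It fails if either of the two continuity conditions in Definition 1 is removed.

### 3.1 Consequences for the IIPM framework

#### 3.1.1 Total Variation

The lower total variation distance of [1] is defined by indicator functions, which are usually discontinuous. The proof of Theorem 4 shows that continuous functions give the same distance.

**Corollary 6.** *Let $\mathcal F_{[0,1]}$ be the class of continuous functions $\mathcal X\to[0,1]$. For all $\nu,\mu\in\mathcal V(\mathcal X)$,*
$$\operatorname{IIPM}_{\mathcal F_{[0,1]}}(\nu,\mu)=\sup_{A\in\Sigma_{\mathcal X}}|\nu(A)-\mu(A)|.$$

#### 3.1.2 Dense Function Classes

The second theorem of [1, Section 3] says that $\operatorname{IIPM}_{\mathcal F}$ metrises Choquet weak convergence when $\mathcal F$ is uniformly dense in $C_b(\mathcal X)$. The word "metrises" can be read there as one implication or as an equivalence. Theorem 4 settles both readings.

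**Proposition 7.** *Let $\mathcal F$ be dense in $(C_b(\mathcal X),\|\cdot\|_\infty)$. Then $\operatorname{IIPM}_{\mathcal F}(\nu,\mu)=\infty$ whenever $\nu\ne\mu$. Hence $\operatorname{IIPM}_{\mathcal F}(\nu_n,\nu)\to0$ implies Choquet weak convergence, and the converse fails if $\mathcal X$ has at least two points.*

#### 3.1.3 The Dudley Metric

A smaller class gives an equivalence. Let $\mathcal F_d:=\{f:\|f\|_\infty+\|f\|_L\le1\}$, where $\|f\|_L$ is the Lipschitz constant of $f$. This class is treated in [1, Appendix B.6] by a density argument. Being bounded, it is not dense in $C_b(\mathcal X)$, so we argue directly.

**Proposition 8.** *$\operatorname{IIPM}_{\mathcal F_d}$ is a metric on $\mathcal V(\mathcal X)$, and convergence in this metric implies Choquet weak convergence. If $\mathcal X$ is separable, the converse also holds.*

## 4 Related work

**Uniqueness through regularity.** Capacities that agree on open sets are equal if both are outer regular. Narukawa [10], the precedent identified in [1], assumes regularity and works on locally compact Hausdorff spaces. On metric spaces, Li, Yasuda and Song [9] derive regularity under null-additivity, and Li and Yasuda [8] prove Lusin's theorem under weak null-additivity. Recent accounts of Lusin's theorem and continuous approximation for monotone measures are [11, 13]. Definition 1 imposes neither form of null-additivity. Regularity in full generality can be extracted from Choquet's capacitability theorem [2, Chapter III], at the cost of introducing outer capacities and analytic sets. Our proof never approximates a general Borel set by open or closed sets.

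**Uniqueness through monotone classes.** We know of no complete published proof of Theorem 4 as stated. Besides the gap described in Section 1, the argument in [1] asserts that continuous functions converge uniformly to the indicator of an open set, which would force that set to be closed as well. The shortest repair we know from standard results has four stages:

1. Obtain agreement on open sets by monotone convergence of Choquet integrals.
2. Extend it to $G_\delta$ sets by continuity from above.
3. Check that the sets which are both $F_\sigma$ and $G_\delta$ form an algebra containing the open sets.
4. Apply the monotone class theorem [5, §6], whose proof introduces auxiliary families of sets and uses minimality twice.

Step 1 of our proof replaces the first three stages by one passage to the limit. Step 2 replaces the fourth stage, including the proof of the theorem it cites, by one maximality argument.

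**Sources of the ingredients.** The individual devices are classical. The functions $\min\{1,n\,d(\cdot,U^c)\}$ are those of [3] and [1]. Continuity along convergent sequences of sets is proved exactly as for measures. Our first algebra is the ambiguous class of descriptive set theory, described by its indicators of Baire class one [7, §§22, 24], although we use no result about that class. The idea of choosing a maximal algebra is borrowed from proofs of the functional monotone class theorem; see [2, Chapter I]. Our contribution is to combine these into a direct proof for capacities.

**Metrisation.** For probability measures, Proposition 8 is classical [3, Theorem 11.3.3], and the underlying uniformity over equicontinuous classes goes back to Ranga Rao [12]. Girotto and Holzer [4] study weak convergence of monotone set functions. Closest to Proposition 8 is Kawabe [6], who shows that the Fortet–Mourier metric metrises the Lévy topology on uniformly equi-autocontinuous families of Radon non-additive measures. We assume instead that the space is separable and each capacity is continuous.

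## 5 Discussion, limitations, and future directions

Theorem 4 needs no substitute for additivity. Complements and intersections are handled entirely by the algebras, and the capacities enter only through their continuity.

Three limitations remain. First, Step 2 uses Zorn's lemma. A reader who prefers to avoid it can apply the monotone class theorem after Step 1. Second, continuity excludes some useful models on infinite spaces, such as the vacuous model on $[0,1]$, and Remark 5(c) shows that uniqueness for these needs other hypotheses. Third, the converse in Proposition 8 is proved only for separable spaces, as in the classical theorem, whereas [1] states it for lower probabilities without that restriction. Theorem 4 itself has no such restriction. It would be useful to know which smaller function classes, such as unit balls of reproducing kernel Hilbert spaces, also metrise Choquet weak convergence.

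## Appendix A Proofs and derivations

### A.1 Proof of Theorem 4

**Theorem 4.** *Let $(\mathcal X,d)$ be a metric space and $\nu,\mu\in\mathcal V(\mathcal X)$. Then $\nu=\mu$ if and only if $\int f\,d\nu=\int f\,d\mu$ for every $f\in C_b(\mathcal X)$.*

*Proof.* Equal capacities have equal integrals, so assume that the integrals agree. If Borel sets $A_n$ converge to $A$, then $A_n$ lies between $\bigcap_{k\ge n}A_k\uparrow A$ and $\bigcup_{k\ge n}A_k\downarrow A$. Hence $A$ is Borel, and
$$\nu(A_n)\to\nu(A),\qquad\mu(A_n)\to\mu(A).\tag{2}$$

**Step 1: limits of functions.** Let $\mathcal A_0$ consist of the sets $A$ for which $\mathbf 1_A$ is a pointwise limit of continuous functions $f_n:\mathcal X\to[0,1]$. This is an algebra (use $1$, $1-f_n$ and $f_ng_n$), and it contains every open $U\ne\mathcal X$ (use $\min\{1,n\,d(\cdot,U^c)\}$). If $f_n\to\mathbf 1_A$, then $\{f_n\ge t\}\to A$ for each $t\in(0,1)$. So $A$ is Borel, and (2) with bounded convergence gives
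$$\int f_n\,d\nu=\int_0^1\nu(\{f_n\ge t\})\,dt\longrightarrow\nu(A).$$
The same holds for $\mu$. Therefore $\nu=\mu$ on $\mathcal A_0$.

**Step 2: limits of sets.** Consider the algebras between $\mathcal A_0$ and $\Sigma_{\mathcal X}$ on which $\nu=\mu$. The union of a non-empty chain of them is another, so Zorn's lemma gives a maximal one, $\mathcal A$. The limits of convergent sequences from $\mathcal A$ form an algebra containing $\mathcal A$ (use $A_n^c$, $A_n\cap B_n$ and constant sequences), and $\nu=\mu$ on it by (2). By maximality, this algebra is $\mathcal A$ itself. Since countable unions are limits of finite unions, $\mathcal A$ is a $\sigma$-algebra. It contains the open sets, so $\mathcal A=\Sigma_{\mathcal X}$. ∎

### A.2 Proof of Remark 5

*Proof.* (a) In Step 1, require the $f_n$ to be measurable as well as continuous. For bounded continuous measurable $f$ and $c\in\mathbb R$, the functions $\min\{1,n(f-c)^+\}$ show that $\{f>c\}\in\mathcal A_0$. These sets generate the $\sigma$-algebra, so they can replace the open sets in Step 2.

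(b) Let $\lambda$ be Lebesgue measure on $[0,1]$, and choose $V$ such that $V$ and $V^c$ both have outer measure $1$. The sets $E=(B\cap V)\cup(B'\cap V^c)$, with $B,B'$ Borel, form a $\sigma$-algebra. Each $E$ determines $B$ and $B'$ up to null sets, and $P(E)=\lambda(B)$, $Q(E)=\lambda(B')$ define probability measures. They agree on Borel sets, and hence on continuous functions, but $P(V)=1$ and $Q(V)=0$.

(c) On $[0,1]$, define $\{0,1\}$-valued set functions by letting $\nu(A)=1$ exactly when $A\ne\emptyset$, and $\mu(A)=1$ exactly when $A$ contains a rational. They are distinct, normalised, monotone and continuous from below. Both integrate every continuous $f$ to $\max f$. Their conjugates $1-\nu(A^c)$ and $1-\mu(A^c)$ are distinct and continuous from above, and both integrate $f$ to $\min f$. ∎

### A.3 Proof of Corollary 6

**Corollary 6.** *For all $\nu,\mu\in\mathcal V(\mathcal X)$, $\operatorname{IIPM}_{\mathcal F_{[0,1]}}(\nu,\mu)=\sup_{A\in\Sigma_{\mathcal X}}|\nu(A)-\mu(A)|$.*

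*Proof.* The inequality "$\le$" follows from (1) with $[a,b]=[0,1]$. For the reverse inequality, let $c$ be the left-hand side, and repeat Appendix A.1 with "$|\nu-\mu|\le c$" in place of "$\nu=\mu$". This inequality holds on $\mathcal A_0$ by the limit in Step 1. It is preserved by unions of chains and, by (2), by limits of sets. Step 2 therefore extends it to $\Sigma_{\mathcal X}$. ∎

### A.4 Proof of Proposition 7

**Proposition 7.** *Let $\mathcal F$ be dense in $(C_b(\mathcal X),\|\cdot\|_\infty)$. Then $\operatorname{IIPM}_{\mathcal F}(\nu,\mu)=\infty$ whenever $\nu\ne\mu$. Hence $\operatorname{IIPM}_{\mathcal F}(\nu_n,\nu)\to0$ implies Choquet weak convergence, and the converse fails if $\mathcal X$ has at least two points.*

*Proof.* If $\nu\ne\mu$, Theorem 4 gives $f\in C_b(\mathcal X)$ with $\gamma:=|\int f\,d\nu-\int f\,d\mu|>0$. For $r>0$, choose $g\in\mathcal F$ with $\|g-rf\|_\infty\le1$. Then
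$$\operatorname{IIPM}_{\mathcal F}(\nu,\mu)\ge\left|\int g\,d\nu-\int g\,d\mu\right|\ge r\gamma-2.$$
Letting $r\to\infty$ proves the first claim.

It follows that $\operatorname{IIPM}_{\mathcal F}(\nu_n,\nu)\to0$ exactly when $\nu_n=\nu$ for all large $n$, and this implies Choquet weak convergence. On the other hand, for $x\ne y$ the probabilities $(1-\frac1n)\delta_x+\frac1n\delta_y$ converge Choquet weakly to $\delta_x$ and never equal it. ∎

### A.5 Proof of Proposition 8

Both directions follow from one squeezing argument.

**Lemma 9.** *Let $\nu_n,\nu\in\mathcal V(\mathcal X)$ satisfy $\int g\,d\nu_n\to\int g\,d\nu$ for every bounded Lipschitz $g$. Let $f_n,f$ be bounded Borel functions. Suppose there are bounded Lipschitz functions $g_k\uparrow f$ and $h_k\downarrow f$ with $g_k\le f_n\le h_k$ whenever $n\ge k$. Then $\int f_n\,d\nu_n\to\int f\,d\nu$.*

*Proof.* For each $k$, monotonicity gives
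$$\int g_k\,d\nu\le\liminf_n\int f_n\,d\nu_n\le\limsup_n\int f_n\,d\nu_n\le\int h_k\,d\nu.$$
All the functions lie between $g_1$ and $h_1$, so one interval $[a,b]$ serves for all of them in (1). Since $\{h_k\ge t\}\downarrow\{f\ge t\}$, bounded convergence gives $\int h_k\,d\nu\to\int f\,d\nu$.

Replacing "$\ge t$" by "$>t$" in (1) does not alter the integral, because the monotone integrand can change only at its countably many discontinuities. Since $\{g_k>t\}\uparrow\{f>t\}$, we also get $\int g_k\,d\nu\to\int f\,d\nu$. ∎

**Proposition 8.** *$\operatorname{IIPM}_{\mathcal F_d}$ is a metric on $\mathcal V(\mathcal X)$, and convergence in this metric implies Choquet weak convergence. If $\mathcal X$ is separable, the converse also holds.*

*Proof.* Suppose $\operatorname{IIPM}_{\mathcal F_d}(\nu_n,\nu)\to0$. Every bounded Lipschitz function is a positive multiple of a member of $\mathcal F_d$, so the first hypothesis of Lemma 9 holds. For $f\in C_b(\mathcal X)$, take the classical Lipschitz envelopes
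$$g_k(x)=\inf_y\{f(y)+k\,d(x,y)\},\qquad h_k(x)=\sup_y\{f(y)-k\,d(x,y)\}.$$
They are bounded and $k$-Lipschitz, with $g_k\le f\le h_k$. Only points with $d(x,y)\le2\|f\|_\infty/k$ affect their values at $x$, so continuity of $f$ gives $g_k\uparrow f$ and $h_k\downarrow f$ pointwise. Lemma 9 with $f_n=f$ yields $\int f\,d\nu_n\to\int f\,d\nu$.

Applied to a constant sequence and combined with Theorem 4, this shows that $\operatorname{IIPM}_{\mathcal F_d}(\mu,\nu)=0$ forces $\mu=\nu$. The distance is at most $2$, and the remaining metric axioms are immediate from Definition 3.

Now let $\mathcal X$ be separable, and let $\nu_n\to\nu$ Choquet weakly. If the distances do not tend to $0$, then along a subsequence there are $\varepsilon>0$ and $f_n\in\mathcal F_d$ with
$$\left|\int f_n\,d\nu_n-\int f_n\,d\nu\right|\ge\varepsilon.\tag{3}$$
The $f_n$ are bounded by $1$, so a diagonal argument gives a further subsequence that converges on a countable dense set. As they are $1$-Lipschitz, this subsequence converges everywhere, say to $f$. After relabelling, $g_k=\inf_{n\ge k}f_n$ and $h_k=\sup_{n\ge k}f_n$ are bounded and $1$-Lipschitz, with $g_k\uparrow f$ and $h_k\downarrow f$. Apply Lemma 9 once to $(\nu_n)$ and once to the constant sequence $\nu$. Both integrals in (3) then tend to $\int f\,d\nu$, a contradiction. ∎
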